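\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\fast}{\boldsymbol{\zeta}}
\newcommand{\hin}{h_{\mathrm{inter}}^{i,j}}
\newcommand{\hob}{h_{\mathrm{obs}}^{i,k}}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{A Direct Proof of a Distributed Reach-Avoid Theorem Without Singular Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of autonomous agents must often enter a target region without colliding or losing communication. Cheng, Niu, Ramasubramanian, Clark, and Poovendran proposed a distributed controller for this task, in which fast mismatch variables coordinate local quadratic programs. Their convergence proof uses singular perturbation theory for differential inclusions. This paper gives a short elementary proof of their main theorem. The mismatch terms cancel when the local Lyapunov constraints are added, so the global Lyapunov function decays exponentially for as long as the local programs are feasible. Every solution defined for all time therefore lies in the target region after an explicit finite time, whatever the time-scale parameter and the initial fast variables. The same summation gives safety and connectivity, provided that the barrier functions are initially nonnegative and each inter-agent barrier is nonnegative when its pair is at the limit of the communication range. The last condition is automatic on a complete graph, where the original theorem is formulated, and for distance barriers. Two examples show that our hypotheses can be met under a changing topology and that this condition cannot be omitted.
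\end{abstract}

\section{Introduction}
The multi-agent \emph{reach-avoid problem} asks for inputs that bring every agent to a prescribed region while keeping the agents apart from obstacles and from one another. Safety and connectivity can be expressed through control barrier functions (CBFs), and progress toward the target through a control Lyapunov function (CLF) \cite{ames}. The resulting constraints couple the inputs of different agents.

Cheng et al.\ \cite{cheng} split these constraints among the agents by means of mismatch variables, which evolve by projected saddle-point dynamics on a fast time scale $\tau$. Their main result \cite[Theorem~5]{cheng} assumes that the local problems are feasible. It states that the closed loop is safe and remains connected. It also states that the agents come arbitrarily close to the target, and stay close, if $\tau$ is small and the fast variables start near equilibrium.

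The convergence proof in \cite{cheng} compares the closed loop with a centralized optimal controller. It uses an equivalence of two optimization problems, uniform stability of both the reduced and the fast system, a Lyapunov theorem for saddle-point dynamics \cite{cherukuri}, and an infinite-horizon singular perturbation theorem \cite{watbled}.

We show that all of these steps can be removed. The CLF condition is a constraint of the local problems, so the inputs only have to be feasible for it to hold. Their distance from the optimum plays no role. Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~5]{cheng} by adding the local constraints and integrating scalar differential inequalities. The proof invokes no result of \cite{cheng} or of the other works cited.
\item For every solution defined for all time, we show that the target is reached by an explicit time that depends neither on $\tau$ nor on the initial fast variables.
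\item We state a condition on the inter-agent barriers under which collision avoidance persists when links are created, and we show that our theorem fails without it.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the model and the task. Section~\ref{sec:algorithm} recalls the controller and contains the proof. Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} closes the paper.

\section{Related Work}\label{sec:related}
Splitting a coupled constraint by auxiliary variables is the basis of several distributed algorithms that never violate their constraints \cite{tan22,mestres23,tan25}. That the local constraints add up to the coupled one is well known; see \cite[Proposition~2]{tan25} and \cite[Proposition~5.3(i)]{mestres24}. Cheng et al.\ use this fact for their barrier constraints, and our safety argument follows theirs. Our departure is to apply it to the CLF constraint as well. The underlying principle, that feasibility can imply stability without optimality, is familiar from suboptimal model predictive control \cite{scokaert}.

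The singular perturbation analysis in \cite{cheng} follows Mestres, Nieto-Granda, and Cort\'es \cite{mestres24}. In that work the navigation task enters through the cost, so there is a reason to track the optimizer. Yong and Pati \cite{yong} obtain tracking bounds for a different update law by contraction theory. Our argument needs no tracking estimate. We are not aware of an earlier proof of \cite[Theorem~5]{cheng} other than the original one.

Li, De Carli, and Dimarogonas \cite{li} observe that bounded inputs prevent local problems from being feasible for all values of the auxiliary variables. They design another update law that preserves feasibility, and they allow a constraint to be inactive only where its barrier is nonnegative. Squires et al.\ \cite{squires} show that limited sensing can invalidate a CBF guarantee. Both issues arise for the controller studied here; see Remarks~\ref{rem:feasible} and~\ref{rem:entry}.

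\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $[N]=\{1,\ldots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm or its induced matrix norm, $d_C$ the distance to a set $C$, and $\col$ the stacking of vectors. The projection $[a]_b^+$ equals $a$ if $b>0$ and $\max\{0,a\}$ if $b=0$; it acts on vectors componentwise. Put
\[
\sigma(s)=\begin{cases}e^{-1/s},&s>0,\\0,&s\le0,\end{cases}
\qquad \theta(s)=s\,\sigma(s).
\]
Both functions are smooth, and $\theta$ is strictly increasing and unbounded on $[0,\infty)$.

\subsection{System Model}
Agent $i\in[N]$ has state $x_i=\col(p_i,q_i)\in\mathcal X\subseteq\mathbb R^n$, where $p_i$ is its position, and input $u_i\in\mathbb R^m$. It obeys
\begin{equation}\label{eq:plant}
\dot x_i=F_i(x_i)+G_i(x_i)u_i,
\end{equation}
with $F_i$ and $G_i$ locally Lipschitz. Let $\x=\col(x_1,\ldots,x_N)$. Two agents are linked in the communication graph $\mathcal G(t)$ when $\|p_i(t)-p_j(t)\|<d_c$.

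For a $C^1$ function $f(\x)$, write
\[
D_if=\frac{\partial f}{\partial x_i}\big(F_i(x_i)+G_i(x_i)u_i\big).
\]
In Lie derivative notation this is $L_{F_i}f+L_{G_i}f\,u_i$. Along a locally absolutely continuous trajectory of \eqref{eq:plant}, the function $f(\x(t))$ is locally absolutely continuous, and
\begin{equation}\label{eq:chain}
\dot f=\sum_{i=1}^N D_if\quad\text{almost everywhere (a.e.).}
\end{equation}

\subsection{Background on Control Barrier Functions}
We need one standard fact about barriers, whose usual proof we include (compare \cite[Lemma~1]{li}).

\begin{lemma}\label{lem:barrier}
Let $\gamma:\mathbb R\to\mathbb R$ be increasing with $\gamma(0)=0$. If $b$ is absolutely continuous on $[t',t'']$, $b(t')\ge0$, and $\dot b\ge-\gamma(b)$ a.e., then $b(t'')\ge0$.
\end{lemma}
\begin{proof}
Otherwise $b$ has a last zero $\hat t<t''$ and is negative after it. Then $\dot b\ge0$ a.e.\ on $(\hat t,t'')$, so $b(t'')\ge b(\hat t)=0$, a contradiction.
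\end{proof}

\section{Problem Formulation}\label{sec:problem}
We use the task and the certificates of \cite{cheng}.

\textit{Collision and obstacle avoidance}: Let $0<d_0<d_c$, and let obstacle $k\in[K]$ have center $s_k$ and radius $r_k$. Safety means
\begin{equation}\label{eq:safe}
\|p_i-p_j\|\ge d_0,\qquad \|p_i-s_k\|\ge r_k
\end{equation}
for all $i$, all $j\ne i$, and all $k$. We are given $C^1$ barrier functions $\hin(x_i,x_j)$, one for each unordered pair, and $\hob(x_i)$. Nonnegativity of each implies the corresponding inequality in \eqref{eq:safe}.

\textit{Connectivity}: We are given a $C^1$ barrier function $h_c(\x)$ such that the graph is connected whenever $h_c(\x)\ge0$. In \cite{cheng}, $h_c\ge0$ implies that even the subgraph of links of length at most $d_c-\epsilon_c$ is connected, for a margin $\epsilon_c>0$.

\textit{Convergence to the target region}: For a positive definite matrix $\Sigma$ and $0<\epsilon<1$, let
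\begin{align*}
\Omega_i&=\{x_i:x_i^T\Sigma x_i\le1\},\qquad A=\textstyle\prod_i\Omega_i,\\
\Omega_i^\epsilon&=\{x_i:x_i^T\Sigma x_i\le1-\epsilon\}.
\end{align*}
We are given functions $V_i(x_i)$ that vanish on $\Omega_i^\epsilon$, satisfy $V_i\ge\beta_1d_{\Omega_i^\epsilon}$ with $\beta_1>0$, and make $\theta(V_i)$ a $C^1$ function. The requirements on $V_i$ in \cite{cheng} imply these. The CLF is
\[
V(\x)=\sum_{i=1}^N h_iV_i=\sum_{i=1}^N\theta(V_i(x_i)),\qquad h_i=\sigma(V_i).
\]

Finally, fix continuous strictly increasing functions $\gamma_1,\gamma_2$ on $\mathbb R$ that vanish at zero, gains $\gamma_3,\gamma_4>0$, and an input bound $c>0$.

\section{Distributed Algorithm}\label{sec:algorithm}
We first recall the controller of \cite{cheng}. The truncation function $h_{i,j}=\sigma(d_c-\|p_i-p_j\|)$ is symmetric in $i,j$ and positive exactly on links. The mismatch vector $\z$ has two entries $z_i^{i,j},z_j^{i,j}$ for each unordered pair and two entries $z_i^c,z_i^{clf}$ for each agent. The input $\overline u_i(\x,\z)$ minimizes $\frac12\|u_i\|^2$ subject to
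\begin{subequations}\label{eq:local}
\begin{align}
&h_{i,j}\big(-D_i\hin-\tfrac12\gamma_1(\hin)+z_i^{i,j}-z_j^{i,j}\big)\le0,\label{eq:l-inter}\\
&-D_i\hob-\gamma_2(\hob)\le0,\label{eq:l-obs}\\
&-D_ih_c-\frac{\gamma_4}{N}h_c+\sum_{j\ne i}h_{i,j}(z_i^c-z_j^c)\le0,\label{eq:l-conn}\\
&D_i(h_iV_i)+\gamma_3h_iV_i\nonumber\\
&\qquad+\sum_{j\ne i}h_{i,j}h_ih_j(z_i^{clf}-z_j^{clf})\le0,\label{eq:l-clf}\\
&\pm u_i-c\mathbf 1\le0,\label{eq:l-input}
\end{align}
\end{subequations}
where \eqref{eq:l-inter} is imposed for all $j\ne i$ and \eqref{eq:l-obs} for all $k$. Stack the left-hand sides as $g_i(u_i,\z;\x)$. For $\xi>0$, let
\[
\mathcal L=\tfrac12\|\w\|^2+\tfrac\xi2\|\z\|^2+\sum_{i=1}^Ny_i^Tg_i(w_i,\z;\x),
\]
where $\w$ stacks the virtual inputs $w_i$ and $\y$ the multipliers $y_i$. The closed loop is
\begin{subequations}\label{eq:loop}
\begin{align}
\dot x_i&=F_i(x_i)+G_i(x_i)\overline u_i(\x,\z),\\
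\tau\dot\w&=-\nabla_{\w}\mathcal L,\quad
\tau\dot\z=-\nabla_{\z}\mathcal L,\quad
\tau\dot\y=[\nabla_{\y}\mathcal L]^+_{\y}.\label{eq:fast}
\end{align}
\end{subequations}

Write $\fast=\col(\w,\z,\y)$ and $\x_0=\x(t_0)$. A \emph{solution} on $I=[t_0,T_{\max})$ is a locally absolutely continuous path $(\x,\fast)$ in the domain of \eqref{eq:loop} that satisfies \eqref{eq:loop} a.e. The domain consists of the points with $\x\in\mathcal X^N$ and $\y\ge0$ at which the local problems are feasible.

For collision avoidance we use the following entry condition on a solution.

\smallskip
\textbf{(E)} For each pair $i\ne j$, $\hin\ge0$ at every time at which $\|p_i-p_j\|=d_c$.
\smallskip

The theorem of \cite{cheng} is formulated for a graph that is complete at all times (see the opening of Section~V there). In that setting no such time occurs, so (E) holds. For an arbitrary topology, (E) holds for the barrier $\|p_i-p_j\|^2-d_0^2$ used in the simulations of \cite{cheng}.

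Define the constants
\begin{gather*}
\delta=\frac{1-\sqrt{1-\epsilon}}{\|\Sigma^{1/2}\|},\qquad \mu=\theta(\beta_1\delta)>0,\\
T^*=t_0+\frac1{\gamma_3}\ln\max\Big\{1,\frac{V(\x_0)}{\mu}\Big\}.
\end{gather*}

\begin{theorem}\label{thm:main}
For any $\tau>0$, every solution of \eqref{eq:loop} on $I$ has the following properties.
\begin{enumerate}
\item If all $\hin$ and $\hob$ are nonnegative at $\x_0$ and (E) holds, then \eqref{eq:safe} holds on $I$.
\item If $h_c(\x_0)\ge0$, then $\mathcal G(t)$ is connected on $I$.
\item For any initial condition and all $t\in I$,
\begin{equation}\label{eq:decay}
V(\x(t))\le e^{-\gamma_3(t-t_0)}V(\x_0).
\end{equation}
Moreover, $\x(t)\in A$ for all $t\in I$ with $t\ge T^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $a_{ij}=a_{ji}$, then $\sum_i\sum_{j\ne i}a_{ij}(z_i-z_j)=0$, because the terms $(i,j)$ and $(j,i)$ cancel. The weights in \eqref{eq:l-conn} and \eqref{eq:l-clf} are symmetric. Summing these constraints over $i$ and using \eqref{eq:chain} gives
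\begin{equation}\label{eq:summed}
\dot h_c\ge-\gamma_4h_c,\qquad \dot V\le-\gamma_3V\qquad\text{a.e.\ on }I.
\end{equation}

\emph{Statement 1.} Lemma~\ref{lem:barrier} and \eqref{eq:l-obs} give $\hob\ge0$ on $I$. Now fix a pair $i\ne j$ and a time $t\in I$. Since $d_0<d_c$, we may suppose that $\|p_i(t)-p_j(t)\|<d_c$. Let $t'$ be the last time in $[t_0,t]$ at which this distance equals $d_c$, or $t'=t_0$ if there is none. By (E) or the initial condition, $\hin\ge0$ at $t'$. On $(t',t]$ we have $h_{i,j}>0$. Adding \eqref{eq:l-inter} for agents $i$ and $j$ and dividing by $h_{i,j}$ gives
\[
\dot h_{\mathrm{inter}}^{i,j}\ge-\gamma_1(\hin)\quad\text{a.e.\ on }(t',t].
\]
By Lemma~\ref{lem:barrier}, $\hin\ge0$ at time $t$.

\emph{Statement 2.} Lemma~\ref{lem:barrier} and \eqref{eq:summed} give $h_c\ge0$ on $I$.

\emph{Statement 3.} By \eqref{eq:summed}, $e^{\gamma_3t}V(\x(t))$ is nonincreasing, which is \eqref{eq:decay}. Hence $V(\x(t))\le\mu$ for $t\ge T^*$. It remains to check that $V>\mu$ outside $A$. If $x_i\notin\Omega_i$, then $\|\Sigma^{1/2}x_i\|>1$, and every $x'\in\Omega_i^\epsilon$ satisfies
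\[
\|\Sigma^{1/2}\|\,\|x_i-x'\|\ge\|\Sigma^{1/2}x_i\|-\sqrt{1-\epsilon}.
\]
Thus $d_{\Omega_i^\epsilon}(x_i)>\delta$, and $V(\x)\ge\theta(\beta_1d_{\Omega_i^\epsilon}(x_i))>\mu$.
\end{proof}

The lower bound $\theta(\beta_1d_{\Omega_i^\epsilon})$ also appears in the analysis of the centralized controller in \cite{cheng}. Since the proof never uses \eqref{eq:fast}, it applies to any other update law for $\z$ for as long as the local problems are feasible.

We now deduce the original statement. Assumptions~1--5 of \cite{cheng} require, in order:
\begin{enumerate}
\item feasibility of the centralized problem;
\item access to $h_c$ and its partial derivatives;
\item instantaneous evaluation of $\overline u_i$;
\item feasibility of \eqref{eq:local} for all $(\x,\z)$;
\item local Lipschitz continuity of $\overline u_i$ and of the equilibrium $\fast^*(\x)$ of \eqref{eq:fast}.
\end{enumerate}
We also keep two conventions of that paper. Solutions are taken to exist for all time \cite[Section~III-D]{cheng}. Safety is understood as forward invariance of the sets where the barriers are nonnegative \cite[Definition~1]{cheng}.

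\begin{corollary}[{\cite[Theorem~5]{cheng}}]\label{cor:original}
Adopt the assumptions and conventions above. Let the graph be complete, or more generally let (E) hold. From every state at which the barriers are nonnegative, \eqref{eq:safe} holds and $\mathcal G(t)$ is connected for all $t\ge t_0$.

Furthermore, for every $\x_0$ there is $r>0$ such that the following holds whenever $\|\fast(t_0)-\fast^*(\x_0)\|<r$. For each $\eta>0$ there is $T_\eta>t_0$, and for each $T\ge T_\eta$ there is $\tau_0>0$, with
\[
\sup_{t\ge T}d_A(\x(t))\le\eta\qquad\text{for all }\tau\in(0,\tau_0).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $I=[t_0,\infty)$. Take $r=\tau_0=1$ and $T_\eta=T^*+1$. The supremum is zero.
\end{proof}

\begin{remark}[Feasibility]\label{rem:feasible}
Assumption~4 of \cite{cheng} fails at every state that has a link. Indeed, when $h_{i,j}>0$, the constraints \eqref{eq:l-inter} and \eqref{eq:l-input} bound $z_i^{i,j}-z_j^{i,j}$ from above. This is the obstruction described in \cite[Example~1]{li}. Our proof does not exploit it. Theorem~\ref{thm:main} needs feasibility only along the solution, without which \eqref{eq:loop} is undefined. It therefore applies under any replacement of Assumption~4 that keeps the closed loop well defined.
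\end{remark}

\begin{remark}[Limited range]\label{rem:entry}
The sum of the two constraints \eqref{eq:l-inter} is the pairwise CBF condition multiplied by $h_{i,j}$. The proof in \cite{cheng} omits this factor, which is harmless on a complete graph. When a pair is out of range, however, \eqref{eq:l-inter} imposes nothing, and this is the reason for (E). No case of the original statement is lost: read literally with limited range, Assumption~4 excludes all links, and hence all inter-agent collisions, whether or not (E) holds.
\end{remark}

\section{Examples}\label{sec:examples}
The two examples below illustrate the hypotheses of Theorem~\ref{thm:main}. In both, $x_i=p_i\in\mathbb R^2$, $G_i$ is the identity, $d_0=1/2$, $\gamma_3=\gamma_4=1$, and $\fast(t_0)=0$. The parameters $\tau$ and $\xi$ are arbitrary.

\subsection{A Solution with a Changing Topology}
Take four agents with $F_i=0$ and one obstacle of radius $1/4$ at the origin. Let $\Sigma$ be the identity, $\epsilon=3/4$, $d_c=3.5$, $c=2$, and $\gamma_1(s)=\gamma_2(s)=2s$. With indices modulo four, set
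\begin{gather*}
\hin=\|x_i-x_j\|^2-\tfrac14,\qquad h_{\mathrm{obs}}^{i,1}=\|x_i\|^2-\tfrac1{16},\\
h_c=3.4^8-\textstyle\sum_i\|x_i-x_{i+1}\|^8,\\
V_i=\max\{0,\|x_i\|-\tfrac12\}.
\end{gather*}
Let $n_i=(\cos\frac{i\pi}2,\sin\frac{i\pi}2)$, and consider $x_i=\rho n_i$, where
\[
\rho=v+\tfrac12,\qquad \dot v=-\frac{v^2}{1+v},\qquad v(t_0)=\tfrac32.
\]
Then $v$ decreases to zero and $|\dot v|\le v$.

At $\z=0$, constraint \eqref{eq:l-clf} reads $n_i^Tu_i\le-\theta(v)/\theta'(v)=\dot v$. Its solution of least norm is $u_i=\dot v\,n_i$. This input satisfies \eqref{eq:l-input}. With $\kappa=\|n_i-n_j\|^2\ge2$, it also satisfies
\begin{align*}
D_i\hin+\hin&=\kappa\rho(\dot v+\rho)-\tfrac14\ge\tfrac{\kappa\rho}2-\tfrac14>0,\\
D_ih_{\mathrm{obs}}^{i,1}+2h_{\mathrm{obs}}^{i,1}&=2\rho(\dot v+\rho)-\tfrac18\ge\rho-\tfrac18>0,
\end{align*}
as well as $D_ih_c\ge0$ and $h_c\ge3.4^8-4\cdot8^4>0$. Hence $\overline u_i(\x,0)=\dot v\,n_i$.

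It remains to check that $\z\equiv0$ is consistent with \eqref{eq:fast}. Along this path, the $(\w,\y)$ equations have a solution for all time, by Lemma~\ref{lem:exist} in the Appendix and linear growth. It is unique, because the distance between two solutions is nonincreasing. This follows from the inequality
\[
(y-y')^T\big([g]_y^+-[g']_{y'}^+\big)\le(y-y')^T(g-g'),
\]
valid for $y,y'\ge0$. Any two agents are exchanged by a reflection of the square, and these reflections preserve all the data. By uniqueness, the two agents have equal multipliers for their common constraint \eqref{eq:l-inter}, for \eqref{eq:l-conn}, and for \eqref{eq:l-clf}. At $\z=0$, the gradient $\nabla_{\z}\mathcal L$ is a linear combination of differences of such multipliers, so it vanishes.

We obtain a solution on $[t_0,\infty)$ that meets every hypothesis of Theorem~\ref{thm:main}. Its graph changes from a cycle to a complete graph as $\rho$ passes $1.75$. Equality holds in \eqref{eq:decay}, so that bound is sharp.

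\subsection{A Collision Without the Entry Condition}
Take three agents with $F_1(x)=(1,0)-x$, $F_2(x)=(-1,0)-x$, and $F_3=0$. Let $d_c=4$ and $\gamma_1(s)=s$. Write $a$ for the first coordinate of $x_1-x_2$, and put
\[
h_{\mathrm{inter}}^{1,2}=a-1+2\big(\min\{0,a+4\}\big)^2.
\]
This $C^1$ function is negative for $|a|<1$, so its nonnegativity implies $\|x_1-x_2\|\ge d_0$. Zero input produces the path
\[
x_1=-x_2=(a/2,0),\quad x_3=(0,1),\quad a=2-8e^{-(t-t_0)}.
\]
The distance from agent 3 to either of the others stays in $[1,\sqrt{10}]\subset(d_0,d_c)$. After placing the obstacles far away, we may therefore choose all other barriers equal to one near this path. Choose each $\Omega_i^\epsilon$ large enough to contain the path of agent $i$.

Whenever agents 1 and 2 are linked, each of them has
\[
D_ih_{\mathrm{inter}}^{1,2}+\tfrac12h_{\mathrm{inter}}^{1,2}=\big(1-\tfrac a2\big)+\tfrac{a-1}2=\tfrac12.
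\]
Thus zero input satisfies \eqref{eq:local} at $\z=0$, and the path together with $\fast\equiv0$ solves \eqref{eq:loop}. All barriers equal one at $t_0$. Nevertheless, $h_{\mathrm{inter}}^{1,2}=-5$ when the pair comes into range, and the two agents meet at time $t_0+\ln4$.

\section{Conclusion}\label{sec:conclusion}
The main theorem of \cite{cheng} follows from adding the local constraints of its controller. For solutions that exist for all time, this argument gives arrival at the target by an explicit time, with no separation of time scales. It does not show that the fast variables track the optimizer, which that theorem does not assert. Nor does it show that \eqref{eq:fast} keeps the local problems feasible, which that theorem assumes.

\appendix
This appendix treats the existence of solutions, which \cite{cheng} assumes. It is not used in the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:original}.

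\subsection{Local Existence}
We use the classical Skorokhod reflection, as in the theory of projected dynamical systems \cite{dupuis}.

\begin{lemma}\label{lem:exist}
Let $f=(f_1,f_2)$ be continuous near $(v_0,y_0)$, where $y_0\ge0$. Then the system $\dot v=f_1(v,y)$, $\dot y=[f_2(v,y)]_y^+$ has a local solution from $(v_0,y_0)$ with $y\ge0$.
\end{lemma}
\begin{proof}
Choose $R,M>0$ such that $f$ is continuous and $\|f\|_\infty\le M$ on the closed cube of half-side $R$ about $(v_0,y_0)$. Let $\mathcal P$ be the set of paths $(v,\hat y)$ on $[t_0,t_0+R/(2M)]$ that start at this point and have $M$-Lipschitz coordinates. It is convex and, by the Arzel\`a--Ascoli theorem, compact in the uniform norm. For such a path define, componentwise,
\[
\ell(t)=\max_{t_0\le s\le t}\max\{0,-\hat y(s)\},\qquad y=\hat y+\ell\ge0.
\]
The coordinates of $\ell$ start at zero and are nondecreasing and $M$-Lipschitz, so $(v,y)$ stays in the cube. Hence $(v,\hat y)\mapsto(v_0,y_0)+\int_{t_0}^{\,\cdot}f(v,y)\,ds$ maps $\mathcal P$ continuously into itself. Schauder's theorem gives a fixed point.

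At the fixed point, $\dot v=f_1$ and $\dot y=f_2+\dot\ell$ a.e. Consider a coordinate $k$ and an interior time of differentiability. If $y_k>0$, then $\ell_k$ is locally constant and $\dot y_k=f_{2,k}$. If $y_k=0$, then $y_k$ is at a minimum, so $\dot y_k=0$ and $f_{2,k}=-\dot\ell_k\le0$. In both cases $\dot y_k=[f_{2,k}]^+_{y_k}$.
\end{proof}

\subsection{Continuation}
\begin{proposition}
Let $\mathcal X=\mathbb R^n$. Suppose that the local problems are feasible, with every $\overline u_i$ continuous, on an open set $\mathcal O$ of pairs $(\x,\z)$. Then \eqref{eq:loop} has a solution from every point with $(\x,\z)\in\mathcal O$ and $\y\ge0$. For a solution that is maximal among those staying in $\mathcal O$, either $T_{\max}=\infty$ or $(\x,\z)$ converges to a point of $\partial\mathcal O$ as $t\uparrow T_{\max}$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:exist} gives local existence. Suppose that $T_{\max}<\infty$. By \eqref{eq:decay} and $V\ge\theta(\beta_1d_{\Omega_i^\epsilon})$, the state $\x$ is bounded. By \eqref{eq:l-input}, so is $\dot\x$.

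The gradient $\nabla_{\fast}\mathcal L$ is affine in $\fast$, with coefficients continuous in $\x$, and $|[a]_b^+|\le|a|$. Thus $\|\dot{\fast}\|\le C(1+\|\fast\|)$ for a constant $C$. Gronwall's inequality bounds $\fast$, and hence $\dot{\fast}$, on $[t_0,T_{\max})$. The solution is therefore Lipschitz and has a limit at $T_{\max}$. If the limit of $(\x,\z)$ lay in $\mathcal O$, Lemma~\ref{lem:exist} would extend the solution, contradicting maximality.
\end{proof}

\end{document}
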